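# Inferring serial correlation when the background changes at almost every step

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregression with a piecewise constant background is usually studied under the assumption that changes are rare. We ask how many steps must be free of change for the serial correlation to be recoverable. Suppose that the noise is Gaussian with unknown variance, and that the background stays fixed on an unknown fraction $\rho$ of the $T$ steps and moves arbitrarily on the others. For $\rho$ bounded away from one, we show that the minimax error for the coefficients has order
$$\min\Big\{1,\ \frac1{\log T}+\frac{(1-q\rho)_+}{\rho\sqrt{\log T}}\Big\},$$
where $q=3$ for AR(1) sequences and $q=2$ for every higher order. Consistent estimation is therefore possible exactly when $\rho\sqrt{\log T}\to\infty$. The rate passes from $1/\log T$ to $1/\sqrt{\log T}$ when the fraction of changes exceeds two thirds for AR(1), or one half for higher orders. One estimator attains these rates without knowing $\rho$.

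## 1 Introduction

A drifting level can make independent observations look correlated, and it can also conceal real correlation. Motivated by reaction-time experiments, Wei, Xie and Rahnev (2021) studied this difficulty in the model
$$x_i=f_i+\sum_{j=1}^p\alpha_jx_{i-j}+\varepsilon_i,\qquad i=1,\dots,T,\tag{1}$$
where the history $x_{1-p},\dots,x_0$ is known and the background $f$ is deterministic and unknown. They described a *recoverable region* in terms of the number $s$ of nonzero increments $\Delta_i=f_i-f_{i-1}$ and their largest size $\delta_0$. Their guarantee of small error requires $s^{3/2}\delta_0$ to be small.

We consider the opposite end of this model. Call step $i$ *flat* if $\Delta_i=0$. With no flat steps, a background can imitate any autoregression. *How few flat steps are enough, if their positions are unknown and nothing is assumed about the other steps?*

The analogy with robust statistics suggests that a majority is needed. In this paper we show that, under Gaussian noise, a vanishing fraction suffices. We find the exact threshold, which is of order $T/\sqrt{\log T}$ flat steps, and the minimax rate up to constants, including the rate inside a phase transition at $\rho=1/q$.

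Section 2 defines the estimator. Section 3 gives the bounds for AR(1) sequences, Section 4 treats higher orders, and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Related work

Most work on autocorrelation under level shifts adds stationary noise to a step function. Chakar et al. (2017) estimate an AR(1) coefficient from medians of differences. Gallagher et al. (2021) use differenced Yule–Walker equations and obtain consistency for $o(T)$ bounded changes. Tecuapetla-Gómez and Munk (2017) treat $m$-dependent noise with separated changes. Liu et al. (2025) test for autocorrelation with a linear number of shifts, but every segment must have length at least three. These methods apply well beyond Gaussian noise or achieve polynomial rates, but need most steps to be flat. We know of no earlier guarantee for unrestricted changes at a majority of the steps.

The closest results in technique concern the variance of independent Gaussian observations with sparse mean shifts (Cai and Jin, 2010; Comminges et al., 2021). Kotekal and Gao (2024) obtain the rate $1/\log T$ for any fixed fraction of shifts below one half. From this literature we take deconvolution at frequencies of order $\sqrt{\log T}$, and lower bounds that match characteristic functions on an interval. Trading Gaussian variance for jumps also appears in Jacod and Reiss (2014). Our problem differs because the shifts are sparse only after filtering by the unknown coefficients. Selecting the simplest model that fits the data follows Donoho (1988) and Davies and Kovac (2001).

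## 2 Proposed method

### 2.1 Parameter space

Fix $\bar\alpha\in(0,1)$ and $\bar\sigma>1$. The $\varepsilon_i$ are independent $N(0,\sigma^2)$ with $1/\bar\sigma\le\sigma\le\bar\sigma$. The polynomial $A(z)=1-\sum_j\alpha_jz^j$ has no zero in $|z|<1/\bar\alpha$. Let $\Theta(\rho)$ be the set of such $\theta=(\alpha,\sigma,f)$ with at least $\rho(T-1)$ flat steps.

### 2.2 Fewest-changes estimation

Fix an integer $n\ge p+2$ and put $N=T-n$. Form the differences $y_i=x_i-x_{i-1}$ and the windows
$$W_i=(y_{i+1-p},\dots,y_{i+n}),\qquad i=1,\dots,N.$$
Let $\mathbb P_N$ be their empirical distribution. Its model counterpart is
$$M_\theta=\mu_\theta*N(0,\Gamma_\theta),\qquad \mu_\theta=\frac1N\sum_{i=1}^N\delta_{E_\theta W_i},$$
where $\Gamma_\theta$ is the covariance of a window of the stationary autoregression with parameters $(\alpha,\sigma)$.

Let $\|P-P'\|_{\mathcal C}$ be the supremum of $|P(H)-P'(H)|$ over intersections $H$ of two half-spaces with rational coefficients. For absolutely continuous laws, allowing real coefficients does not change it. Define $\hat\theta=(\hat\alpha,\hat\sigma,\hat f)$ by
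$$\text{minimize }\ \#\{i:\Delta_i\neq0\}\quad\text{subject to}\quad\|\mathbb P_N-M_\theta\|_{\mathcal C}\le T^{-1/4}.\tag{2}$$

For measurability, search over a countable list that is dense among the parameters with each given set of flat steps, and take the first minimizer. Put $\hat\alpha=0$ if nothing is feasible. The procedure uses neither $\rho$ nor a bound on the changes.

## 3 Non-asymptotic bounds for AR(1) sequences

### 3.1 Main insight: recoverable region

Write
$$\psi_q(\rho)=\min\Big\{1,\ \frac1{\log T}+\frac{(1-q\rho)_+}{\rho\sqrt{\log T}}\Big\},\qquad\psi_q(0)=1.$$
For $p=1$, Theorems 1 and 2 show that the minimax error has order $\psi_3(\rho)$.

| Fraction of flat steps | Minimax error |
|---|---|
| fixed $\rho\in[1/3,1)$ | $1/\log T$ |
| fixed $\rho\in(0,1/3)$ | $1/\sqrt{\log T}$ |
| $1/\sqrt{\log T}\ll\rho\ll1$ | $1/(\rho\sqrt{\log T})$ |
| $\rho=O(1/\sqrt{\log T})$ | $1$ |

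The intuition is as follows. Differenced residuals at the true coefficient are Gaussian noise plus increments whose distribution has an atom. A law with an atom has no Gaussian factor, so a rival model cannot assign more noise variance to these residuals than the true model does. The same holds with the models exchanged. By the Cauchy–Schwarz inequality, both restrictions can hold only if the coefficients agree. The defect in that inequality is quadratic, which produces $1/\sqrt{\log T}$.

When $\rho>1/3$, many pairs of flat steps lie within distance two. Residual covariances at lags one and two respond linearly to an error in the coefficient, which produces $1/\log T$. A background that is flat at every third step avoids all such pairs.

### 3.2 Preliminaries

Constants $c,C,T_0$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $p,n,\bar\alpha,\bar\sigma$ and on quantities declared fixed. Throughout, $T\ge T_0$. For a measure $\mu$, we write $\mu F=\int F\,d\mu$ and $\mu[F;H]=\int_HF\,d\mu$.

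Call $\theta,\theta'$ *close* if $\|M_\theta-M_{\theta'}\|_{\mathcal C}\le2T^{-1/4}$. For such a pair put
$$\mu=\mu_\theta,\quad\nu=\mu_{\theta'},\quad D=\Gamma_{\theta'}-\Gamma_\theta,\quad a=\|\alpha-\alpha'\|_2.$$
We regard $D$ as a bilinear form on linear functions of a window $(Y_{1-p},\dots,Y_n)$. The residual forms are
$$X_j=Y_j-\sum_k\alpha_kY_{j-k},\qquad X_j'=Y_j-\sum_k\alpha'_kY_{j-k},\qquad 1\le j\le n.$$
Since $X_j(E_\theta W_i)=\Delta_{i+j}$, any $\theta,\theta'\in\Theta(\rho)$ satisfy
$$\mu(X_j=0)\ge\rho-n/N,\qquad\nu(X'_j=0)\ge\rho-n/N.\tag{3}$$

### 3.3 Upper bound

**Theorem 1 (Upper bound).** *Let $p=1$. For all $\rho\in[0,1]$ and $\theta\in\Theta(\rho)$, with probability at least $1-CT^{-1/12}$,*
$$|\hat\alpha-\alpha|\le C\psi_3(\rho).$$
*If also $\rho\ge1/n$ and $|\alpha|\ge\alpha_0$ for a fixed $\alpha_0>0$, the bound improves to $C/\log T$.*

Thus, for fixed $\rho>0$, the slower rate comes entirely from coefficients near zero. This is the region that matters when one tests for the presence of serial correlation.

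### 3.4 Lower bound

**Theorem 2 (Lower bound).** *Let $p=1$ and fix $\bar\rho<1$. For every $\rho\in[0,\bar\rho]$ and every estimator $\tilde\alpha$,*
$$\sup_{\theta\in\Theta(\rho)}\mathrm{pr}_\theta\{|\tilde\alpha-\alpha|\ge c\psi_3(\rho)\}\ge1/4.$$

Since the coefficients are bounded, the two theorems give
$$\inf_{\tilde\alpha}\sup_{\theta\in\Theta(\rho)}E_\theta|\tilde\alpha-\alpha|\asymp\psi_3(\rho)\qquad\text{uniformly in }\rho\in[0,\bar\rho].$$

### 3.5 Proof outline

The following propositions hold for every $p$. With high probability, $\hat\theta$ belongs to $\Theta(\rho)$ and is close to $\theta$. The upper bound therefore reduces to comparing close pairs.

**Proposition 1 (Single flat steps).** *If $\theta,\theta'\in\Theta(\rho)$ are close, then $a\le C/(\rho\sqrt{\log T})$.*

**Proposition 2 (Interacting flat steps).** *Fix $c_1>0$. Let $\rho\ge1/(2n)$, and let $\theta,\theta'\in\Theta(\rho)$ be close. Suppose that $J\subset\{1,\dots,n\}$ has $q\ge2$ elements and that $|D(X_j,X_k)|\ge c_1a$ for all distinct $j,k\in J$. Then*
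$$a\le C\Big\{\frac1{\log T}+\frac{(1-q\rho)_+}{\sqrt{\log T}}\Big\}.$$

Proposition 2 is the main step. Suppose $a\log T$ is large. We bound both $a\sqrt{\log T}$ and the frequency of windows with two flat steps in $J$ by the frequency of windows with none. The second bound has a small constant, so a counting argument finishes the proof.

The lower bound follows from two mixtures, one of which has no serial correlation.

**Proposition 3 (Indistinguishable backgrounds).** *Let $q=3$ if $p=1$ and $q=2$ otherwise, and let $\rho\le\bar\rho$. There are admissible $(\alpha',\sigma')$ with $\alpha_1'\ge c\psi_q(\rho)$, and random backgrounds $f,f'$ independent of the noise, with two properties. Each background has at least $\rho(T-1)$ flat steps with probability at least $4/5$. The laws of the data under $(0,1,f)$ and $(\alpha',\sigma',f')$ are within $C/T$ in total variation.*

## 4 Extension to AR(p) sequences

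With two or more coefficients, a perturbation can leave all even-lag residual covariances unchanged to first order. Flat steps may then occur at every second position without revealing it. The critical fraction moves to $1/2$ and stays there for all higher orders.

**Theorem 3 (Minimax rate for AR(p)).** *For fixed $p\ge2$, the first assertion of Theorem 1 and Theorem 2 hold with Euclidean loss and with $\psi_2$ in place of $\psi_3$. In particular, uniformly in $\rho\in[0,\bar\rho]$,*
$$\inf_{\tilde\alpha}\sup_{\theta\in\Theta(\rho)}E_\theta\|\tilde\alpha-\alpha\|_2\asymp\psi_2(\rho).$$

## 5 Summary

In the Gaussian version of model (1), with at most $s$ changes of arbitrary size, the coefficients can be estimated uniformly consistently if and only if $T-s\gg T/\sqrt{\log T}$. The optimal rate changes at $s/T=2/3$ for AR(1) and at $s/T=1/2$ for higher orders.

These are statements about statistical limits. We do not provide an efficient algorithm for (2), and the upper bounds use Gaussianity. The lower bounds apply to any noise class containing the Gaussian laws.

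## Appendix: Proofs

### A.1 Proof of the upper bounds

We first set up test functions and state four lemmas, which are proved in Section A.2.

Let $K$ be the characteristic function of the convolution square of a smooth even density supported in $[-1/4,1/4]$. Then $K$ is an even Schwartz function with spectrum in $[-1/2,1/2]$. It satisfies $0\le K\le K(0)=1$, and $K\ge1/2$ on $[-2,2]$. Put
$$u(x)=xK(x),\qquad S(z)=\int_0^zK,\qquad\omega(x)=(1+x^2)^{-1}.$$

A *test function* is $F=\Phi*\frac14(\mathrm{sgn}\otimes\mathrm{sgn})$, where $\hat\Phi$ is smooth and supported in $[-1,1]^2$. Thus $\Phi=\partial_x\partial_zF$. Set $\|F\|_*=\|\hat\Phi\|_{C^4}$. Both $K\otimes K$ and $u\otimes S$ are test functions.

For a symmetric matrix $G$, define $\mathcal H_GF$ by multiplying $\hat\Phi(t)$ by $\exp(-t^\top Gt/2)$. These operators form a group, and for $G\succeq0$ they are convolution with $N(0,G)$. In one variable we write $g_b$ for $\mathcal H_bg$.

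If $G=\begin{pmatrix}b_1&\gamma\\\gamma&b_2\end{pmatrix}$ has entries in $[-1,1]$, then
$$\mathcal H_G(u\otimes S)(x,z)=u_{b_1}(x)S_{b_2}(z)+\gamma u'_{b_1}(x)K_{b_2}(z)+O\{\gamma^2\omega(x)\omega(z)\}.\tag{4}$$
Indeed, $e^{-\gamma t_1t_2}=1-\gamma t_1t_2+\gamma^2t_1t_2m(t)$, where $m$ is uniformly bounded in $C^4([-1,1]^2)$. The remainder in (4) therefore has a compactly supported Fourier transform of $C^4$ norm $O(\gamma^2)$. Two integrations by parts in each variable give the bound.

In the same way, for $|b|\le1$, replacing $g\in\{K,u,u'\}$ by $g_b$ changes it by $O(|b|\omega)$. Note also that $u_b$ is odd.

**Lemma 1 (Concentration).** *For all $\theta$, $E_\theta\|\mathbb P_N-M_\theta\|_{\mathcal C}\le CT^{-1/3}$.*

**Lemma 2 (Transfer).** *Let $R=c_0\sqrt{\log T}$ with $c_0$ sufficiently small, and let $\theta,\theta'$ be close. Let $\xi,\zeta$ be nonzero linear forms of norm at most $2^{p+1}R$, with Gram matrix $G$ under $D$. For every test function $F$ and all $x_0,z_0$,*
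$$|\mu F(\xi-x_0,\zeta-z_0)-\nu(\mathcal H_GF)(\xi-x_0,\zeta-z_0)|\le\|F\|_*T^{-1/8}.$$
*The same holds in one variable.*

Put $d=D(X_j,X_j)$, $d'=-D(X'_j,X'_j)$ and $D_k=D(X_j,X_{j+k})$. None of these depends on $j$.

**Lemma 3 (Quadratic separation).** *Both factors below are positive, and*
$$\Big(1+\frac d{2\sigma^2}\Big)\Big(1+\frac{d'}{2\sigma'^2}\Big)\ge1+ca^2.$$

**Lemma 4 (Linear separation).** *Suppose that $|d|,|d'|,a^2=O(R^{-2})$ and $a\ge C_1R^{-2}$, with $C_1$ sufficiently large. Then*
$$\|D\|\le Ca,\qquad\max_{1\le k\le p}|D_k|\ge ca,\qquad ca^2\le D(X_j,X_j-X_j')\le Ca^2.$$
*If $p=1$, then, with errors $O(R^{-2})$,*
$$D_1=\sigma'^2(\alpha'-\alpha)(1-\alpha'),\qquad D_k=-\sigma'^2(\alpha'-\alpha)(1-\alpha')^2\alpha'^{\,k-2}\quad(k\ge2).$$

**Proof of Theorem 1 and of the upper bound in Theorem 3.** By Lemma 1, $\|\mathbb P_N-M_\theta\|_{\mathcal C}<T^{-1/4}$ with probability at least $1-CT^{-1/12}$. The map $\theta\mapsto M_\theta$ is continuous in total variation. On this event, therefore, a listed parameter with the true set of flat steps is feasible. Hence $\theta'=\hat\theta$ lies in $\Theta(\rho)$ and is close to $\theta$.

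If $\rho<1/(2n)$, then $1-3\rho\ge1/2$, and Proposition 1 and the boundedness of $a$ suffice. Otherwise we may assume $a\ge C_1R^{-2}$ for a large $C_1$, and (5) below allows us to use Lemma 4. Apply Proposition 2 with the following sets.

- For $p=1$, take $J=\{1,2,3\}$.
- For $p\ge2$, take $J=\{1,1+k\}$, where $k\le p$ maximizes $|D_k|$.
- For $p=1$, $|\alpha|\ge\alpha_0$ and $\rho\ge1/n$, take $J=\{1,\dots,n\}$. This is allowed because $|\alpha'|\ge\alpha_0/2$. ∎

**Proof of Proposition 1.** We may assume $\rho\ge1/R$. If $d>0$, then (3) and Lemma 2 give
$$\rho/2\le\mu K(RX_1)-CT^{-1/8}\le\nu K_{R^2d}(RX_1)\le\frac{C}{R\sqrt d}.$$
So $d\le C/(\rho R)^2$, and the same holds for $d'$ by symmetry. Lemma 3 then bounds $a^2$ from above and $d,d'$ from below:
$$|d|+|d'|+a^2\le C/(\rho R)^2.\qquad∎\tag{5}$$

**Proof of Proposition 2.** Let $r=\kappa R$, where $\kappa\in(0,1)$ is a small constant. Put
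$$\tau=ar,\qquad\lambda=ar^2,\qquad\xi_j=rX_j,\qquad\xi_j'=rX_j'.$$
We may assume $\lambda\ge\lambda_0$ for a large constant $\lambda_0$, chosen last, since otherwise $a\le C/\log T$. The constants in Steps 1–3 do not depend on $\kappa$ or $\lambda_0$.

Call $(\xi,\zeta)$ a *cross pair* if $\xi\in\{\xi_j,\xi_j'\}$ and $\zeta\in\{\xi_k,\xi_k'\}$ for distinct $j,k\in J$. Replacing $X_j$ by $X_j'$ changes an entry $D(X_j,X_k)$ by $O(a^2)$. Hence (5), Lemma 4 and the hypothesis give, for every cross pair,
$$\tau\le C\kappa,\qquad|D(\xi,\xi)|\le C\kappa^2,\qquad|D(\xi,\zeta)|\asymp\lambda.\tag{6}$$

Let $Q(t)$ be the supremum of the mass of $\{|\xi-x_0|\le t,\ |\zeta-z_0|\le t\}$, taken over cross pairs, centres $(x_0,z_0)$ and both measures $\mu,\nu$. Define
$$\ell=\mu(\xi_j\ne0\text{ for all }j\in J),\qquad\ell'=\nu(\xi'_j\ne0\text{ for all }j\in J),$$
$$\Lambda=\ell+\ell'+Q(1)+T^{-1/8}.$$

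If $\xi_j\neq0$, then either no $\xi_k$ with $k\in J$ vanishes, or one with $k\ne j$ does. The same is true of the primed forms. Summing $\omega$ over unit intervals gives
$$\mu[\omega(\xi_j);\xi_j\ne0]+\nu[\omega(\xi_j);\xi_j'\ne0]\le C\Lambda.\tag{7}$$
The setting is symmetric in $\theta$ and $\theta'$, so each estimate below also holds with their roles exchanged.

*Step 1. For $j\in J$,*
$$\tau+\nu|u(\xi_j)|\le C\Lambda.\tag{8}$$

Use the forms $x=\xi_j$ and $z=(X_j-X_j')/a$. By Lemma 4, their Gram matrix has $b_1=O(\kappa^2)$, $b_2=O(a)$ and $c\tau\le\gamma\le C\tau$.

Take $F=u_{-b_1}\otimes S_{-b_2}$. It vanishes at $x=0$ and is $O(\omega(x))$, so $|\mu F|\le C\Lambda$ by (7). Lemma 2 and (4) then give $|\nu F^*|\le C\Lambda$, where
$$F^*=\mathcal H_GF=u(x)S(z)+\gamma u'(x)K(z)+O\{\tau^2\omega(x)\}.$$

On $\{\xi_j'=0\}$ we have $x=\tau z$. There $u(x)S(z)\ge0$ and $u'(x)K(z)=K(z)+O(\tau)$. Two cases arise.

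- If $|z|\le1$, then $K(z)\ge1/2$ and $|u(x)|\le\tau$.
- If $|z|>1$, then $|S(z)|\ge1/2$ and $|u(x)|\ge\tau K(x)$.

In both cases,
$$F^*\ge c\{|u(x)|+\tau K(x)\}-C\tau^2.$$
Off $\{\xi'_j=0\}$, both $F^*$ and $|u|+\tau K$ are $O(\omega(x))$, so (7) applies. We obtain
$$\nu|u(\xi_j)|+\tau\,\nu K(\xi_j)\le C(\Lambda+\tau^2).$$

By Lemma 2 and (3),
$$\nu K(\xi_j)\ge\mu K_{-b_1}(\xi_j)-CT^{-1/8}\ge\rho-C\kappa^2-CT^{-1/8}\ge\frac1{4n}.$$
Since $\tau\le C\kappa$, the term $C\tau^2$ is absorbed for small $\kappa$. This proves (8).

*Step 2. $Q(\lambda)\le C\Lambda$.*

Fix a cross pair $(\xi_j,\zeta)$ and a large constant $L\ge1$. Put
$$m_*=\sup_{z_0}\mu(\xi_j=0,\ |\zeta-z_0|\le L\lambda).$$
Use $x=\xi_j$ and $z=(\zeta-z_0)/(L\lambda)$. By (6), $b_1=O(\kappa^2)$, $b_2=O(L^{-2})$ and $|\gamma|\asymp1/L$.

Take $F=\mathcal H_{-G}(u\otimes S)$. Since $S$ is bounded, Lemma 2 and (8) give $|\mu F|\le C\Lambda$. Since $F=O(\omega(x))$, inequality (7) then gives $|\mu[F;\xi_j=0]|\le C\Lambda$. By (4),
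$$F(0,z)=-\gamma u'_{-b_1}(0)K(z)+O\{L^{-2}\omega(z)\},\qquad u'_{-b_1}(0)\ge1/2.$$
Also $\mu[\omega(z);\xi_j=0]\le Cm_*$. Taking the supremum over $z_0$ yields
$$cL^{-1}m_*\le C\Lambda+CL^{-2}m_*,$$
with constants independent of $L$. A sufficiently large fixed $L$ gives $m_*\le C\Lambda$.

Now consider a square in the definition of $Q(\lambda)$. Outside a set of $\mu$-mass $\ell$, some $\xi_j$ with $j\in J$ vanishes. At least one of the two forms defining the square has an index different from $j$. Summing the bound on $m_*$ over $j$ shows that the square has $\mu$-mass at most $C\Lambda$. The argument for $\nu$ is symmetric.

*Step 3. $Q(1)\le C\lambda^{-1/2}Q(\sqrt\lambda)+CT^{-1/8}$.*

Given a cross pair, use (6) to choose the sign for which $D(\xi\pm\zeta,\xi\pm\zeta)$ is positive and of order $\lambda$. Put
$$x=(\xi-x_0)\pm(\zeta-z_0),\qquad z=(\zeta-z_0)/\sqrt\lambda.$$
The function $F=K\otimes K$ is nonnegative, and is at least $1/4$ when $|\xi-x_0|\le1$ and $|\zeta-z_0|\le1$. Here $c\lambda\le b_1\le C\lambda$, $\gamma=O(\sqrt\lambda)$ and $b_2=O(1)$.

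Substitute $t_1=t/\sqrt\lambda$ in the Fourier integral for $\mathcal H_GF$. This gives a factor $\lambda^{-1/2}$ and the amplitude
$$\hat K(t/\sqrt\lambda)\,\hat K(t_2)\exp\Big(-\frac{b_1t^2}{2\lambda}-\frac{\gamma tt_2}{\sqrt\lambda}-\frac{b_2t_2^2}2\Big).$$
Its derivatives of order at most four are bounded by $Ce^{-ct^2}1\{|t_2|\le1\}$. Integration by parts gives
$$|\mathcal H_GF(x,z)|\le C\lambda^{-1/2}\omega(x/\sqrt\lambda)\,\omega(z).$$
Each unit cell in the coordinates $(x/\sqrt\lambda,z)$ has $\nu$-mass at most $Q(\sqrt\lambda)$. Summing over cells and applying Lemma 2 proves the claim for $\mu$. The claim for $\nu$ is symmetric.

*Step 4. Counting.*

Every integer $Z\ge0$ satisfies $Z\le1\{Z\ge1\}+\binom Z2$. Apply this to the number of $j\in J$ with $\xi_j=0$, and use (3):
$$q(\rho-n/N)\le1-\ell+\binom q2Q(1).$$
The same holds with $\ell'$. Adding the two inequalities and using Steps 2 and 3,
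$$\Lambda\le2(1-q\rho)+q^2Q(1)+CT^{-1/8}\le2(1-q\rho)+C\lambda^{-1/2}\Lambda+CT^{-1/8}.$$
For large $\lambda_0$ the middle term is absorbed. By (8),
$$ar\le C\{(1-q\rho)_++T^{-1/8}\},$$
which proves the proposition. ∎

### A.2 Proofs of Lemmas 1–4

**Proof of Lemma 1.** Let $k=\lceil T^{1/3}\rceil$ and $\alpha_*=(1+\bar\alpha)/2$. For $i>k$, write $W_i-EW_i=U_i+U_i'$, where $U_i$ collects the innovations with indices in $(i+n-k,\,i+n]$. Geometric decay of the coefficients of $1/A$ gives
$$E\|U_i'\|+\|\mathrm{cov}(U_i)-\Gamma_\theta\|\le C\alpha_*^k.$$
Moreover $\Gamma_\theta\succeq cI$, because the spectral density of the differences is at least $c|1-e^{\mathrm it}|^2$ and the window length is fixed.

Given the innovations up to time $i+n-k$, the law of $W_i$ is therefore at expected total variation distance $O(\alpha_*^k)$ from $N(EW_i,\Gamma_\theta)$. Along each residue class modulo $k$, the joint law of the windows with $i>k$ is thus within $CT\alpha_*^k$ of the product of these Gaussian laws.

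For $m$ independent points and a class of sets of VC dimension $V$, the expected uniform deviation of the empirical measure from its mean is at most $C\sqrt{V/m}$. This follows from symmetrization and the entropy bound, and does not require identical distributions (van der Vaart and Wellner, 1996, Chapters 2.2, 2.3 and 2.6). Intersections of two half-spaces have bounded VC dimension. Averaging over residue classes gives the bound $C(\sqrt{k/T}+k/T+T\alpha_*^k)$. ∎

**Proof of Lemma 2.** Let $G_0$ be the Gram matrix under $\Gamma_\theta$, and put $\tilde F=\mathcal H_{-G_0}F$. The two quantities being compared are the integrals of $\tilde F(\xi-x_0,\zeta-z_0)$ under $M_\theta$ and $M_{\theta'}$.

Off the axes, $\frac14\mathrm{sgn}\otimes\mathrm{sgn}$ is a signed average of four quadrant indicators. The difference is therefore at most
$$2T^{-1/4}\|\partial_x\partial_z\tilde F\|_1\le CT^{-1/4}e^{CR^2}\|F\|_*.$$
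Choose $c_0$ small. The proof in one variable is identical. ∎

**Proof of Lemma 3.** Let $h(t)=|A/A'|^2(e^{\mathrm it})$, and let $dw=(1-\cos t)\,dt/2\pi$, a probability measure on $[-\pi,\pi]$. The spectral formula gives
$$2\sigma^2+d=2\sigma'^2\int h\,dw,\qquad2\sigma'^2+d'=2\sigma^2\int h^{-1}dw.$$
On the closed unit disc, $|A|$ and $|A'|$ lie in $[(1-\bar\alpha)^p,2^p]$. With $\bar h=\int h\,dw$, the product in the lemma exceeds one by
$$\frac12\iint\frac{\{h(s)-h(t)\}^2}{h(s)h(t)}\,dw\,dw\ \ge\ c\int(h-\bar h)^2dw.$$

The function $(h-\bar h)|A'|^2$ is a trigonometric polynomial of degree at most $p$. All norms on that space are equivalent, so the right side is at least $c\|\log h-\log\bar h\|_\infty^2$.

The function $\log(A/A')$ is analytic on the disc, vanishes at zero, and has real part $\frac12\log h$ on the circle. Parseval's identity gives
$$\|\log h-\log\bar h\|_\infty^2\ge2\|\log(A/A')\|_2^2\ge c\|A-A'\|_2^2=ca^2.\qquad∎$$

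**Proof of Lemma 4.** Write $A/A'=1+\sum_{k\ge1}\beta_kz^k$, so that $\sum\beta_k^2\le Ca^2$. The Fourier coefficients $g_k$ of $\sigma'^2h-\sigma^2$ satisfy
$$g_0=\sigma'^2-\sigma^2+O(a^2),\qquad g_k=\sigma'^2\beta_k+O(a^2)\quad(k\ge1),$$
$$d=2(g_0-g_1),\qquad D_k=2g_k-g_{k-1}-g_{k+1}.$$
It follows that $|\sigma'^2-\sigma^2|\le Ca$, and hence $\|D\|\le Ca$. For $p=1$ we have $\beta_k=(\alpha'-\alpha)\alpha'^{\,k-1}$, which gives the stated formulas.

Let $\eta=R^{-2}+\max_{1\le k\le p}|D_k|$. The displayed relations give $\beta_k=\beta_1+O(\eta)$ for $k\le p+1$. In the identity $A'(z)\sum_k\beta_kz^k=A(z)-A'(z)$, the coefficient of $z^{p+1}$ gives $A'(1)\beta_1=O(\eta)$. Since $A'(1)\ge c$, the first $p$ coefficients then give $a=O(\eta)$. For large $C_1$, this proves $\max_k|D_k|\ge ca$.

Finally, Lemma 3 and the arithmetic–geometric mean inequality give $d/\sigma^2+d'/\sigma'^2\ge ca^2$. Hence
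$$d+d'\ge ca^2-CaR^{-2}\ge ca^2/2.$$
With $V=X_j-X_j'$, we have $2D(X_j,V)=d+d'+D(V,V)$ and $D(V,V)=O(a^3)$. This gives the lower bound on $D(X_j,V)$. The upper bound follows from $\|D\|\le Ca$. ∎

### A.3 Proof of the lower bounds

**Proof of Theorem 2 and of the lower bound in Theorem 3.** Test between the mixtures of Proposition 3 by comparing $\tilde\alpha_1$ with $\alpha_1'/2$. The two error probabilities sum to at least $1-C/T$. Backgrounds outside $\Theta(\rho)$ contribute at most $2/5$ to this sum. Some parameter in $\Theta(\rho)$ therefore has error probability at least $1/4$. ∎

For Proposition 3, let $a\in(0,a_0]$ now be a free parameter, with $a_0$ a small constant. Take $\sigma'^2=1+a$ and
$$A'(z)=1-az\quad(q=3),\qquad A'(z)=1-az-\tfrac a2z^2\quad(q=2).$$
Let $B$ be the $T\times T$ lag matrix. The noise covariances under the two hypotheses are $I$ and
$$\Sigma'=(1+a)A'(B)^{-1}A'(B)^{-\top}\succeq I/2.$$

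We place priors on the mean vectors $m,m'$ of the data. These determine the backgrounds: $f=m$, and $f'=A'(B)m'$ apart from the first $p$ coordinates. For $1\le j\le T/q$, define
$$\mathcal L_j(m)=m_{qj}-m_{qj-1},\qquad\mathcal L_j'(m)=\mathcal L_j(A'(B)m).$$
With at most $p$ exceptions, each zero of $\mathcal L_j(m)$ is a flat step of $f$, and each zero of $\mathcal L_j'(m')$ is a flat step of $f'$.

Let $\Omega=8\sqrt{\log T}$. Write $U\approx U'$ if the characteristic functions agree on $[-\Omega,\Omega]^T$. This relation is preserved by independent sums and by mixing. Summands below are independent unless a conditional law is specified. We use four more lemmas, proved in Section A.4.

**Lemma 5 (Low frequencies suffice).** *If $m+N(0,I)\approx m'+N(0,\Sigma')$, the two laws are within $C/T$ in total variation.*

**Lemma 6 (Sparse imitation of a covariance).** *For every symmetric matrix $\Xi$ there are random vectors $\pi_+,\pi_-$ whose characteristic functions satisfy $\hat\pi_+(t)=e^{-t^\top\Xi t/2}\hat\pi_-(t)$ on $[-\Omega,\Omega]^T$, and*
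$$E\|\pi_\pm\|_0\le C\Omega^2\sum_{i,k}|\Xi_{ik}|.$$

**Lemma 7 (Nearly flat decomposition).** *There are families of vectors $\mathcal G_+,\mathcal G_-$ such that*
$$\Sigma'-I=\sum_{g\in\mathcal G_+}gg^\top-\sum_{g\in\mathcal G_-}gg^\top+\Xi,\qquad\max_i\sum_k|\Xi_{ik}|\le Ca^2.$$
*Each $g$ has decompositions $g=w+h=w'+h'$ with*
$$\mathcal L_j(w)=\mathcal L_j'(w')=0\ \text{ for all }j,\qquad\|h\|_1+\|h'\|_1\le Ca.$$
*These four vectors are supported in one interval of length at most $C$, and each index belongs to at most $C$ of the intervals.*

**Lemma 8 (Rounding).** *Let $Z\sim N(0,1)$ and $g=w+h$, and suppose that $\delta=\Omega\|h\|_1$ is at most a small constant. There are random vectors $\eta,\tilde\eta$ in the span of $w,h$ such that*
$$Zg+\eta\approx\tilde\eta,\qquad\mathrm{pr}(\eta\ne0)\le C\delta,\qquad\mathrm{pr}(\tilde\eta\notin\mathbb Rw)\le C\delta.$$

**Proof of Proposition 3.** We give three constructions, each satisfying the hypothesis of Lemma 5.

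*(a) Any $\rho\le\bar\rho$, with $a=c/\Omega^2$.*

Apply Lemma 6 to $\Sigma'-I$, whose absolute entries sum to $O(aT)$. Take $m=\pi_+$ and $m'=\pi_-$. Each background has expected number of changes at most $Ca\Omega^2T+p$. For small $c$, Markov's inequality gives the required flat steps.

*(b) $\beta:=1/q-\rho\ge1/\Omega$, with $a=c\beta/\Omega$.*

Use Lemma 7, and apply Lemma 6 to its remainder $\Xi$. Apply Lemma 8 to $g=w+h$ for $g\in\mathcal G_+$, and to $g=w'+h'$ for $g\in\mathcal G_-$. Put
$$m=\pi_++\sum_{\mathcal G_+}\tilde\eta_g+\sum_{\mathcal G_-}\eta_g,\qquad m'=\pi_-+\sum_{\mathcal G_+}\eta_g+\sum_{\mathcal G_-}\tilde\eta_g.$$
Multiplying characteristic functions and using Lemma 7 gives $m+N(0,I)\approx m'+N(0,\Sigma')$.

A nonzero $\mathcal L_j(m)$ can arise only from a nonzero coordinate of $\pi_+$, or from an exceptional event in Lemma 8. Each of these affects $O(1)$ indices $j$. Hence
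$$E\,\#\{j:\mathcal L_j(m)\ne0\}\le CT(a^2\Omega^2+a\Omega)\le\beta T/10$$
for small $c$. The same holds for $\mathcal L_j'(m')$. With probability at least $4/5$, each background therefore has at least $\lfloor T/q\rfloor-\beta T/2-p\ge\rho T$ flat steps.

*(c) $\rho\le c_2$, with $a=\min\{a_0,\ c_2/(\rho\Omega)\}$ and $c_2$ a small constant.*

Here $a\Omega\ge1$. Use the $q=3$ alternative, which belongs to the model for every $p$. Let $\Xi_\pm$ be the positive and negative spectral parts of the remainder in Lemma 7. Both have operator norm $O(a^2)$. Take centred Gaussian vectors $U,U'$ with covariances
$$\sum_{\mathcal G_+}gg^\top+\Xi_+\qquad\text{and}\qquad\sum_{\mathcal G_-}gg^\top+\Xi_-.$$
Then $U+N(0,I)$ and $U'+N(0,\Sigma')$ have the same law. All the variables $\mathcal L_j(U)$ and $\mathcal L_j'(U')$ have variance $O(a^2)$.

Choose $b=C_3a$ with $C_3\ge1$ large. By Markov's inequality, with probability at least $9/10$, at least half the indices satisfy $|\mathcal L_j(U)|\le b$. The same holds for $\mathcal L'_j(U')$.

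The density $k_b(y)=K(y/b)/(b\int K)$ has spectrum inside $(-\Omega,\Omega)$. For any $y_0$, put mass $(\pi/\Omega)k_b(y)$ at each $y\in y_0+(\pi/\Omega)\mathbb Z$. By Poisson summation, this is a probability law whose characteristic function equals that of $k_b$ on $[-\Omega,\Omega]$.

Given $U$, draw $\chi_j$ independently from these laws with $y_0=-\mathcal L_j(U)$. Set $m=U+\sum_j\chi_je_{3j}$, where the $e_i$ are the coordinate vectors. Define $m'$ in the same way from $U'$ and $\mathcal L_j'$. The characteristic functions of the $\chi_j$ on $[-\Omega,\Omega]$ do not depend on $y_0$, so the hypothesis of Lemma 5 holds.

We have $\mathcal L_k(e_{3j})=\mathcal L_k'(e_{3j})=1\{j=k\}$. Given $U$, the events $\{\mathcal L_j(m)=0\}$ are therefore independent. Each has probability at least $c_4/(a\Omega)$ when $|\mathcal L_j(U)|\le b$, with $c_4$ independent of $c_2$.

On the event above, their expected number is at least $c_4T/(8a\Omega)$. This tends to infinity, and is at least $4\rho T$ if $c_2\le c_4/32$. Chebyshev's inequality gives the required flat steps with overall probability at least $4/5$. The argument for $m'$ is the same.

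To finish, use (c) if $\rho\le c_2$. If $\rho>c_2$, use (b) when $\beta\ge1/\Omega$ and (a) otherwise. In each case $a\ge c\psi_q(\rho)$. ∎

### A.4 Proofs of Lemmas 5–8

Fix a real even Schwartz function $v$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Write $v^{(s)}(y)=sv(sy)$.

**Proof of Lemma 5.** Let $\phi$ be the $N(0,1/2)$ density. The inequality $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$ gives
$$\|\phi-\phi*v^{(\Omega/2)}\|_1\le Ce^{-\Omega^2/32}=CT^{-2}.$$
Both laws have $\phi^{\otimes T}$ as a convolution factor. Convolution with $(v^{(\Omega/2)})^{\otimes T}$ therefore moves each by at most $(1+CT^{-2})^T-1\le C/T$ in $L^1$. After this convolution their Fourier transforms coincide. ∎

**Proof of Lemma 6.** For $i\ne k$, the function $-t_it_k$ agrees on $[-\Omega,\Omega]^T$ with the Fourier transform of $(v^{(\Omega)})'\otimes(v^{(\Omega)})'$, placed on the $(i,k)$ coordinate plane. For $i=k$, use $(v^{(\Omega)})''$ on the $i$th axis. These signed measures have total mass zero and norm $O(\Omega^2)$.

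Summing them and taking positive and negative parts gives
$$-\tfrac12t^\top\Xi t=\int(e^{\mathrm it^\top y}-1)\,(\Pi_+-\Pi_-)(dy)\qquad\text{on }[-\Omega,\Omega]^T.$$
The measures $\Pi_\pm$ have mass at most $C\Omega^2\sum|\Xi_{ik}|$ and are carried by vectors with at most two nonzero entries. Let $\pi_\pm$ be compound Poisson with intensity $\Pi_\pm$. ∎

**Proof of Lemma 7.** A Neumann series gives $\Sigma'=I+aH+\Xi$, with $\Xi$ as stated. The matrix $H$ is symmetric Toeplitz. Its first row $(H_0,H_1,\dots)$ is $(1,1,0,\dots)$ for $q=3$ and $(1,1,\frac12,0,\dots)$ for $q=2$.

The vectors $o_j=(e_{qj}-e_{qj-1})/\sqrt2$ are orthonormal. With $l=q|j-k|$ and $H_{-1}=H_1$,
$$o_j^\top Ho_k=\tfrac12(2H_l-H_{l-1}-H_{l+1})=0\qquad\text{for all }j,k.$$
Let $P$ be the orthogonal projection onto $\mathcal F=\bigcap_j\ker\mathcal L_j$. Then $w_j=Ho_j$ lies in $\mathcal F$, and
$$aH=aPHP+\tfrac12\sum_j\big\{(w_j+ao_j)(w_j+ao_j)^\top-(w_j-ao_j)(w_j-ao_j)^\top\big\}.$$

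The space $\mathcal F$ has an orthonormal basis of vectors supported on at most two adjacent indices, and $PHP$ is banded in this basis. Polarizing each entry writes $aPHP$ as a signed sum of matrices $gg^\top$, where the $g\in\mathcal F$ are bounded, locally supported and have bounded overlap. This gives the families $\mathcal G_\pm$ and the decompositions $g=w+h$, with $w$ bounded.

For the second decomposition, let
$$\tilde A(z)=\prod_{k=1}^{q-1}A'(e^{2\pi\mathrm ik/q}z),\qquad w'=\tilde A(B)w.$$
The polynomial $\tilde A$ is real and equals $1+O(a)$ coefficientwise, so $\|w'-w\|_1\le Ca$. The product $A'\tilde A$ is a polynomial in $z^q$, and $B^q\mathcal F\subset\mathcal F$. Thus $A'(B)w'\in\mathcal F$, which means that $\mathcal L_j'(w')=0$ for all $j$. The support grows by a bounded amount. ∎

**Proof of Lemma 8.** The case $h=0$ is trivial. Otherwise we construct laws on $\mathbb R^2$ and map them by $(z,y)\mapsto zw+yh/\delta$. Since $|t^\top h/\delta|\le1$ on $[-\Omega,\Omega]^T$, it suffices to match Fourier transforms on $\mathbb R\times[-1,1]$.

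Let $P_0$ and $P_1$ be the laws of $(Z,0)$ and $(Z,\delta Z)$, and let $\varphi$ be the standard normal density. On that strip, $P_1-P_0$ has the same transform as the signed density
$$\Psi(z,y)=\varphi(z)\{v(y-\delta z)-v(y)\}.$$
The mean value theorem gives $|\Psi|\le C\delta\,\omega(z)\omega(y)$.

Let $\mathsf C$ be the law with density $\pi^{-2}\omega(z)\omega(y)$. Restricting to $|Z|\le1$ shows that $P_1*\mathsf C$ has density at least $c\,\omega(z)\omega(y)$. Hence, for $b=C\delta<1$ with $C$ large, the measure $(1-b)\Psi+bP_1*\mathsf C$ is nonnegative and has mass $b$.

Let $\eta$ be zero with probability $1-b$, and have law $\mathsf C$ otherwise. Let $\tilde\eta$ have law
$$(1-b)P_0+\{(1-b)\Psi+bP_1*\mathsf C\}.$$
On the strip, its transform equals that of $(1-b)P_1+bP_1*\mathsf C$, which is the law of $(Z,\delta Z)+\eta$. Both exceptional probabilities are at most $b$. ∎
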